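\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem*{cor}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Dir}{\operatorname{Dir}}

\begin{document}

\title{Every Log-concave Distribution Is a Scaling Limit of Matroids,\\
with Consequences for Dirichlet Mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Count the elements that a uniformly random basis of a matroid takes from each of $d$ disjoint sets. We prove that the limits of these counts, after centering and division by a scale tending to infinity, are exactly the log-concave distributions on $\R^d$. Binary matroids suffice. The same distributions are the limits of coordinate marginals of exponential distributions on base polytopes. It follows that in high dimension Mu's theorem on continuous Beta mixtures does not extend to Dirichlet mixtures over base polytopes, although its discrete version does. We find the sharp dimension-free power correction.
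\end{abstract}

\section{Introduction}

A probability measure on $\R^d$ is \emph{log-concave} if, on the affine hull of its support, it has a density whose logarithm is concave. Marginals, convolutions and weak limits of such measures are again log-concave \cite{prekopa,borell}. By Pr\'ekopa's theorem, a mixture $\int f(s,x)\,\alpha(ds)$ is log-concave in $x$ if $\alpha$ is log-concave and $f$ is \emph{jointly} log-concave in $(s,x)$. Joint log-concavity also underlies the work of Lynch \cite{lynch} and Block et al.\ \cite{block} on failure rates.

Mu \cite{mu} drew attention to the scarcity of other conditions, and showed that the Beta family can do without this one. For $M>1$, a log-concave mixture of the distributions $Beta(s+1,M-s+1)$ is log-concave, both when $s$ ranges over $(0,M)$ and when $M$ and $s$ are integers.

The integer case has since been extended to all dimensions. Put $s(A)=\sum_{i\in A}s_i$. A \emph{base polytope}, or generalized permutohedron, is a set
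\[
P=\{s\in\R^n:\ s(A)\le\rho(A)\text{ for all }A\subset[n],\ \ s([n])=\rho([n])\},
\]
where $\rho$ is submodular and $\rho(\emptyset)=0$. For $s\ge0$ with $s([n])=M$, let
\[
\Dir_s(x)=\Gamma(M+n)\prod_{i=1}^n\frac{x_i^{s_i}}{\Gamma(s_i+1)}
\]
be the Dirichlet density on the simplex. Suppose $P\subset\R_+^n$ has integer vertices. Br\"and\'en and Huh \cite{bh} prove that the sum of $\Dir_s$ over the integer points of $P$ is log-concave; see also Gurvits \cite{gurvits} and Anari et al.\ \cite{aov,alov}. They allow any weights with an M-concave logarithm, and for $n=2$ this is Mu's discrete theorem.

M-concavity is also defined for real parameters \cite{murota}, and for $n=2$ it is ordinary concavity. Its simplest instances are linear functions on base polytopes. One might therefore expect Mu's continuous theorem to extend in the same way. We show that it does not. The reason is that base polytopes, and even matroids, give rise to \emph{every} log-concave distribution.

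Call a base polytope $P\subset\R^n$ \emph{full} if its dimension is $n-1$. The \emph{exponential distribution} $\nu_{P,\theta}$ on a full base polytope has density proportional to $e^{\theta\cdot s}$. Given a matroid and disjoint subsets $E_1,\dots,E_d$ of its ground set, the \emph{count vector} is
\[
K=(|B\cap E_1|,\dots,|B\cap E_d|),
\]
where $B$ is a uniformly random basis. A \emph{scaling limit of matroids} is a limit in distribution of vectors $(K^{(j)}-b_j)/L_j$, where the $K^{(j)}$ are count vectors, $b_j\in\R^d$ and $L_j\to\infty$. Two laws are \emph{$\varepsilon$-close} if they can be coupled to lie within $\ell_\infty$-distance $\varepsilon$ with probability at least $1-\varepsilon$.

Our results are as follows.

\begin{thm}
Let $\mu$ be a probability measure on $\R^d$ and let $\F$ be any field. The following are equivalent:
\begin{enumerate}
\item[(a)] $\mu$ is log-concave;
\item[(b)] $\mu$ is a weak limit of marginals, on the first $d$ coordinates, of exponential distributions on base polytopes;
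\item[(c)] $\mu$ is a scaling limit of matroids;
\item[(d)] $\mu$ is a scaling limit of matroids representable over $\F$.
\end{enumerate}
\end{thm}

\begin{thm}
There is an absolute constant $C$ with the following property. Let $\Lambda\ge2$, and let $Q\subset\R^d$ be a polytope with at most $\Lambda$ facets that contains the unit ball and lies in the concentric ball of radius $\Lambda$. Over any infinite field there is a representable matroid with at most $\Lambda^C$ elements, and a count vector $K$ of it, such that $(K-b)/L$ is $\Lambda^{-1}$-close to the uniform distribution on $Q$ for some $b\in\R^d$ and $L>0$.
\end{thm}

\begin{thm}
Let $I$ be an open interval and $\Omega$ a convex set. Let $f:I\times\Omega\to(0,\infty)$ be log-concave in its first argument. The mixtures
\begin{equation}\label{mix}
F(x_1,\dots,x_n)=\int_P e^{\theta\cdot s}\prod_{i=1}^n f(s_i,x_i)\,ds
\end{equation}
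are log-concave on $\Omega^n$ for all $n\ge2$, all full base polytopes $P\subset I^n$ and all $\theta\in\R^n$ if and only if $f$ is jointly log-concave.
\end{thm}

Thus, when the dimension is unrestricted, continuous mixing over base polytopes requires the full strength of Pr\'ekopa's hypothesis. For Dirichlet densities this gives a sharp constant. Let $\psi'=(\log\Gamma)''$.

\begin{cor}
Let $s_*\ge0$ and $c(s_*)=1/\psi'(s_*+1)-s_*$. Then $c(0)=6/\pi^2$, and $c(s_*)>1/2$ for all $s_*$. Consider
\begin{equation}\label{dirmix}
(x_1\cdots x_n)^{c}\int\Dir_s(x)\,\alpha(ds),
\end{equation}
where $\alpha$ is a log-concave measure on $\{s:\ \min_i s_i\ge s_*,\ s([n])=M\}$. If $c\ge c(s_*)$, then \eqref{dirmix} is log-concave on the open simplex. If $c<c(s_*)$, and in particular if $c=0$, then log-concavity fails for some $n$, some $M$ and some $\alpha$ that is uniform on a full base polytope.
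\end{cor}

Theorem 1 contrasts with what is known about random spanning trees and other strongly Rayleigh measures. There, counts in disjoint sets are negatively associated \cite{bbl} and obey a central limit theorem \cite{glp,ms}. Seymour and Welsh \cite{sw} found a binary matroid with two positively correlated elements, while Huh, Schr\"oter and Wang \cite{hsw} showed that the joint probability of two elements never exceeds twice the product of their probabilities. The closest realization theorem that we know is Shephard's \cite{shephard}: every finite positive log-concave sequence consists of the mixed volumes of two convex bodies. See \cite{huh} for a survey of such problems.

Our construction uses the polytope of bipartite degree sequences \cite{gale}, the greedy algorithm \cite{edmonds}, and Helgason's passage from polymatroids to matroids \cite{helgason}. The implication from (c) to (a) is a short deduction from \cite{bh}.

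\section{Proof of the Theorems}

We use the following standard facts \cite{edmonds,fujishige}. Base polytopes are closed under translation, dilation, Minkowski addition and non-empty intersection with a coordinate box. Their edges are parallel to vectors $e_v-e_w$. If $\rho$ and the box are integral, the intersection has integer vertices.

A graph on $[n]$ with edge lengths $\kappa_{vw}>0$ defines the zonotope $Z=\sum\kappa_{vw}[e_v,e_w]$. This is the base polytope for which $\rho(A)$ is the total length of the edges meeting $A$. A \emph{boxed zonotope} is a full base polytope $Z\cap\{l\le s\le u\}$ with $l\ge0$. Its \emph{data} are the lengths and the entries of $l$ and $u$.

We need four lemmata, of which the first contains the main idea. Many independent sources pour into a row of bins, cheapest bin first. The middle bins accept so little from each source that a typical source fills all of them or none. Their contents are then nearly prescribed linear functions of a few binomial variables. Bounds on single coordinates therefore act as arbitrary linear inequalities.

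\begin{lem}
Let $Q$ be as in Theorem 2, with $\Lambda$ a sufficiently large integer. There are a boxed zonotope $P\subset\R^n$ and vectors $\theta$, $b$ such that, under $\nu_{P,\theta}$, the law of $\Lambda^{-5}(s_a-b_a)_{a\le d}$ is $O(\Lambda^{-2})$-close to the uniform distribution on $Q$. The data of $P$ are integer multiples of $\Lambda^{-46}$. The data, $n$ and $\|\theta\|_1$ are at most $\Lambda^{O(1)}$. All implied constants are absolute.
\end{lem}

\begin{proof}
Write $Q=\{x:\ \ell_a(x)\le1,\ d<a<r\}$, where the linear forms $\ell_a$ have Euclidean norm at most $1$. Here $d+1\le\Lambda$ and $r\le2\Lambda$. Round their coefficients toward zero to multiples of $\Lambda^{-6}$. This multiplies $\max_a\ell_a(x)$ by $1+O(\Lambda^{-4})$, so it changes the uniform distribution by $O(\Lambda^{-3})$ in total variation. We work with the rounded polytope, which contains the unit ball and lies in the ball of radius $2\Lambda$.

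\medskip
\emph{Step 1: an ideal model.} For $\xi=(\xi_0,x)\in\R^{d+1}$ put $T=\xi_0+x_1+\dots+x_d$. Define a linear map $\Phi:\R^{d+1}\to\R^r$ by
\[
(\Phi\xi)_a=x_a+2T\quad(1\le a\le d),\qquad
(\Phi\xi)_a=\ell_a(x)+2T\quad(d<a<r),\qquad
(\Phi\xi)_r=T.
\]
All entries $\Phi_{ai}$ lie in $[1,3]$. Let $S=\Lambda^5$ and
\[
\mathcal B=\{\tau\in\R^r:\ \tau_a\le S\text{ for }d<a<r,\ \ 0\le\tau_r\le1\}.
\]

Let $D_0,\dots,D_r$ be independent standard exponential variables, and put $Y_a=D_{a-1}-D_a$ for $1\le a\le r$. The density of $Y$ is $\gamma(w)=(r+1)^{-1}\exp(-\sum_a h_a(w))$, where $h(w)$ is the least non-negative solution of $h_{a-1}-h_a=w_a$. Since $h(w+\zeta)\le h(w)+h(\zeta)$ and $h_a(\zeta)\le r\|\zeta\|_\infty$, we have
\begin{equation}\label{lip}
|\log\gamma(w+\zeta)-\log\gamma(w)|\le r(r+1)\|\zeta\|_\infty.
\end{equation}

Let $\omega$ be the measure on $\R^{d+1}\times\mathcal B$ with density $\gamma(\tau-\Phi\xi)$. Change variables to $(x,\tau_r,Y)$, where $Y=\tau-\Phi\xi$. The Jacobian is $1$, and $T=\tau_r-Y_r$. Given $Y$ and $\tau_r\in[0,1]$, the variable $x$ ranges over
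\[
\{x:\ \ell_a(x)\le S-2(\tau_r-Y_r)-Y_a\text{ for }d<a<r\}.
\]
Up to a null set, this lies between $(S-H)_+Q$ and $(S+H)Q$, where $H=2+3\|Y\|_\infty$. Let $v_0=\operatorname{vol}(SQ)\ge1$. As $H\le2+3\sum D_a$, the symmetric difference of this set and $SQ$ has expected volume at most
\[
v_0\,\E\bigl(e^{dH/S}-1+dH/S\bigr)=O(\Lambda^{-3})v_0.
\]
So $\omega/v_0$ is within $O(\Lambda^{-3})$, in total variation, of the law that makes $x$ uniform on $SQ$, $\tau_r$ uniform on $[0,1]$ and $Y\sim\gamma$, independently. By Markov's inequality, $H\le\Lambda^3$ outside a set of $\omega$-measure $O(\Lambda^{-2})v_0$. Outside that set,
\begin{equation}\label{ideal}
\|\xi\|_\infty\le\Lambda^7\qquad\text{and}\qquad|\tau_a-x_a|\le\Lambda^3\quad(a\le d).
\end{equation}

\emph{Step 2: the zonotope.} Put $\delta=\Lambda^{-40}$ and $N=\Lambda^{100}$. Call an event \emph{negligible} if its probability is at most $e^{-\Lambda^7}$. Take the complete bipartite graph between \emph{bins} $a=0,\dots,r+1$ and $(d+1)N$ \emph{sources}, with $N$ sources of each type $i=0,\dots,d$. A source $j$ of type $i$ has edge lengths
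\[
\kappa_{j0}=\kappa_{j,r+1}=1,\qquad\kappa_{ja}=\delta\Phi_{ai}\quad(1\le a\le r).
\]
Points of the zonotope $Z$ arise from flows $0\le z_{ja}\le\kappa_{ja}$. The coordinate at bin $a$ is $t_a=\sum_jz_{ja}$. The coordinate at source $j$ is $\sum_a\kappa_{ja}-y_j$, where $y_j=\sum_az_{ja}$. We list the bins $1,\dots,d$ first, and choose $\theta$ so that $\theta\cdot s=-\sum_aa\,t_a$.

Given $y$, let $z^*$ be the flow in which each source saturates its edges in the order $0,1,\dots,r+1$. Let $t^*$ be its vector of bin totals, and put $\Pi_j(y_j)=\sum_aa\,z^*_{ja}$. At every point of $Z$, the numbers $D_a=\sum_{a'\le a}(t^*_{a'}-t_{a'})$ are non-negative. With $D_{-1}=D_{r+1}=0$,
\begin{equation}\label{greedy}
t_a=t_a^*+D_{a-1}-D_a,\qquad\sum_aa\,t_a=\sum_j\Pi_j(y_j)+\sum_{a=0}^rD_a.
\end{equation}
The map $(y,t_0,\dots,t_r)\mapsto(y,D_0,\dots,D_r)$ preserves Lebesgue measure. Let $\PP$ be the law under which all these variables are independent, the $D_a$ are standard exponential, and $y_j$ has density proportional to $e^{-\Pi_j}$ on $[0,\sum_a\kappa_{ja}]$. Then $\nu_{Z,\theta}$ is $\PP$ conditioned on \emph{feasibility}, the event that \eqref{greedy} defines a point of $Z$.

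Since $0\le\Pi_j(y)\le(r+1)(y-1)_+$, the density of $y_j$ is at most $1$, and it is at least $1/(3e)$ on $[0,1+1/(r+1)]$. For $0\le a\le r$, say that source $j$ \emph{serves} bin $a$ if $0<z^*_{j,a+1}<\delta/2$. This has probability at least $\delta/(6e)$. A source serves at most one bin, and one that serves $a$ can move any amount up to $\delta/2$ from bin $a$ to bin $a+1$. By Chernoff's bound, outside a negligible event every such bin is served by at least $N\delta/40$ sources and every $D_a$ is at most $N\delta^2/80=\Lambda^{20}/80$. The amounts $D_a$ can then all be moved at once. So infeasibility is negligible.

\medskip
\emph{Step 3: comparison.} Call a source \emph{high} if $z^*_{j,r+1}>0$. For type $i$ this has a probability $\beta_i$, and the density bounds give $1/(\beta_i(1-\beta_i))=O(\Lambda)$. Under $\PP$, the numbers $N_i$ of high sources of each type are independent binomials. Let $\bar N_i$ be their modes, and put
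\[
\xi_i=\delta(N_i-\bar N_i+U_i),
\]
where the $U_i$ are new independent variables, uniform on $[0,1]$. The density $\phi$ of $\xi$ has maximum
\[
\phi_0\ge(\delta(N+1))^{-(d+1)}\ge\Lambda^{-61\Lambda}.
\]
At distance $k=O(\Lambda^{47})$ from the mode, the ratio of consecutive binomial probabilities is $1+O((k+1)\Lambda/N)$. Multiplying these ratios, and then multiplying over types, we get
\begin{equation}\label{flat}
\phi(\xi)=(1-O(\Lambda^{-4}))\phi_0\qquad\text{when }\|\xi\|_\infty\le\Lambda^7.
\end{equation}

For $1\le a\le r$ we have $t_a^*=\delta\sum_i\Phi_{ai}N_i+G_a$, where $G_a$ comes from the sources that are not high. It is a sum of $(d+1)N$ independent terms in $[0,3\delta]$, each non-zero with probability at most $3r\delta$. Hence $\operatorname{Var}G_a=O(\Lambda^{-18})$. Let $b_a$ be $\delta\sum_i\Phi_{ai}\bar N_i+\E G_a$, rounded up to a multiple of $\delta$, and put $\tau_a=t_a-b_a$. Then
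\[
\tau=\Phi\xi+\zeta+Y,\qquad|\zeta_a|\le|G_a-\E G_a|+O(\Lambda\delta),
\]
and $Y$ is independent of $(\xi,\zeta)$. By Bernstein's inequality, the event $\|\zeta\|_\infty>\Lambda^{-5}$ is negligible.

Let $\omega_1$ be the law of $(\xi,\tau)$ restricted, without normalization, to the feasible outcomes with $\tau\in\mathcal B$. Conditioning on $(\xi,\zeta)$ and using \eqref{lip}, we obtain the total variation bound
\[
\|\omega_1-\phi\,\omega\|\le O(\Lambda^{-3})\phi_0v_0+O(e^{-\Lambda^7}).
\]
By \eqref{ideal} and \eqref{flat}, $\|\phi\,\omega-\phi_0\omega\|=O(\Lambda^{-2})\phi_0v_0$. Since $\phi_0v_0\ge\Lambda^{-61\Lambda}$, it follows that $\omega_1\ne0$, and that after normalization $\omega_1$ is within $O(\Lambda^{-2})$ of $\omega/v_0$.

Take $P=Z\cap\{\tau\in\mathcal B\}$. It is full because $\omega_1\ne0$, and its data are as stated. The law of $\tau$ under $\nu_{P,\theta}$ is its law under the normalized $\omega_1$. Step 1 now gives the lemma.
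\end{proof}

The other three lemmata take us from polytopes to matroids. Let $\nu^L_{P,\theta}$ be the law on $P\cap L^{-1}\Z^n$ with weights proportional to $e^{\theta\cdot s}$.

\begin{lem}
Let $P\subset[0,m]^n$ be a full base polytope with integer vertices, where $2\le n\le m$ and $\|\theta\|_1\le m$. For integers $L\ge m^5$, the laws $\nu^L_{P,\theta}$ and $\nu_{P,\theta}$ are $O(m^4/L)$-close.
\end{lem}

\begin{proof}
Let $s^\circ$ be the average of $n$ affinely independent vertices. Each inequality $s(A)\le\rho(A)$ with $\emptyset\ne A\ne[n]$ has integer slack at these vertices, and the slacks are not all zero. So its slack at $s^\circ$ is at least $1/n$.

Tile the affine hull of $P$ by the cells $s+L^{-1}\sum_{v<n}[0,1)(e_v-e_n)$, with $s\in L^{-1}\Z^n$. The union of the cells with $s\in P$ lies between the dilates of $P$ about $s^\circ$ by the factors $1\pm n^2/L$. By a change of variables, the integrals of $e^{\theta\cdot s}$ over these dilates have ratio $1+O(m^4/L)$. On each cell, $e^{\theta\cdot s}$ varies by a factor $1+O(m^2/L)$. The cells have diameter $O(m/L)$, and the claim follows.
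\end{proof}

The \emph{polytope} of a family of finite-dimensional subspaces $V_1,\dots,V_n$ is the base polytope of $\rho(A)=\dim\sum_{v\in A}V_v$. By Rado's theorem \cite{rado}, its integer points are the vectors $k$ for which $\sum_vV_v$ has a basis consisting of $k_v$ vectors from each $V_v$.

\begin{lem}
Let $P=Z\cap\{l\le s\le u\}$ be a boxed zonotope with integer data, and let $\F$ be a field. There is an integer $h\ge1$, equal to $1$ if $\F$ is infinite, with the following property. For every positive multiple $L$ of $h$ and every integer $R\ge0$, the set $L(P-l)+R\one$ is the polytope of a family of subspaces over $\F$.
\end{lem}

\begin{proof}
First let $\F$ be infinite. Give each edge a space whose dimension is its length. Let $W$ be the direct sum of these spaces, and let $W_v$ be the sum over the edges at $v$. The polytope of $(W_v)$ is $Z$.

Choose a list of $u_v$ vectors in each $W_v$, so that for every integer point $k\in P$ the first $k_v$ vectors of the lists together form a basis of $W$. This is possible, because we need only avoid the zeros of finitely many non-zero polynomials. Take the quotient of $W$ by the first $l_v$ vectors of all lists, and let $V_v$ be the image of the span of list $v$.

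If $k\in P$ is an integer point, then $k-l$ lies in the polytope of $(V_v)$. Conversely, a basis of the quotient with $k_v-l_v$ vectors from each $V_v$ lifts and extends to a basis of $W$ with $k_v$ vectors from the span of list $v$. Then $k\in Z$ and $l\le k\le u$. Both polytopes have integer vertices, so the polytope of $(V_v)$ is $P-l$.

If $\F$ is finite, do this over its algebraic closure. The vectors are defined over an extension of some finite degree $h$, and restriction of scalars gives the polytope $h(P-l)$. In both cases, take the direct sum of $L/h$ copies of the family, and add a new summand $\F^R$ to each $V_v$.
\end{proof}

\begin{lem}
Let $V_1,\dots,V_n$ be subspaces over $\F_q$ with sum $V$. For an integer point $k$ of their polytope, draw $k_v$ vectors from each $V_v$, uniformly and independently. Let $p(k)$ be the probability that they form a basis of $V$. Then $p(k)\ge4^{-n}$. If moreover $g\ge1$ and $k(A)\le\rho(A)-g$ whenever $\emptyset\ne A\ne[n]$, then
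\[
|p(k)-p(k-e_v+e_w)|\le2^nq^{1-g}\qquad\text{for all }v\ne w.
\]
\end{lem}

\begin{proof}
Start from a basis with $k_v$ vectors from each $V_v$, and replace these groups by random vectors, one group at a time. Modulo the span of the other groups, $V_v$ maps onto a space of dimension $k_v$. So each replacement preserves the basis property with probability $\prod_{i=1}^{k_v}(1-q^{-i})>1/4$.

For the second claim put $j=k-e_v$, which is non-negative by hypothesis. Let $X$ be the span of random vectors drawn according to $j$. For every $w$, including $w=v$,
\[
p(j+e_w)=(1-q^{-1})\,\PP(X\text{ is a hyperplane and }V_w\not\subset X).
\]
It suffices to bound by $2^nq^{1-g}$ the probability that some non-zero functional vanishes on $X+V_w$. Classify the functionals by the set $A$ of indices $i$ for which they vanish on $V_i$. Here $w\in A\ne[n]$. There are at most $q^{\dim V-\rho(A)}$ functionals with a given $A$, and each vanishes on $X$ with probability $q^{-j([n]\setminus A)}$. The product is $q^{1+j(A)-\rho(A)}\le q^{1-g}$. Now sum over $A$.
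\end{proof}

\noindent\textbf{Proof of Theorem 1:} The closure properties of log-concave measures show that (b) implies (a). Clearly (d) implies (c).

\medskip
\emph{(a) implies (b).} Let $\mathcal C$ be the weak closure of the coordinate marginals of exponential distributions on translated and dilated boxed zonotopes with integer data. Any full-dimensional polytope, after translation and dilation, satisfies the hypothesis of Lemma 1 for all large $\Lambda$. So $\mathcal C$ contains the uniform distributions on polytopes. It therefore contains those on convex bodies, together with their coordinate marginals.

Let $\mu$ be log-concave. Convolving with a small Gaussian, we may assume that it has a density $e^{-\varphi}$ with $\varphi$ finite and convex. For large $p$, the set
\[
\{(x,y)\in\R^d\times\R^p:\ 0\le y_i\le1-\varphi(x)/p\text{ for all }i\}
\]
is a convex body. Its $x$-marginal is proportional to $(1-\varphi/p)_+^p$, which tends to $e^{-\varphi}$ and is dominated by it. Thus $\mu\in\mathcal C$.

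\medskip
\emph{(a) implies (d).} Scaling limits are closed under translation, dilation, omission of coordinates and weak limits. Since $\mu\in\mathcal C$, it suffices to treat $\nu_{P',\theta}$, where $P'=P-l$ and $P$ is as in Lemma 3. Put $R=L^3$, and take subspaces $V_v$ with polytope $LP'+R\one$. Write its integer points as $k=Ls+R\one$.

Suppose first that $\F$ is infinite. Let $m$ and $L$ be as in Lemma 2 for $P'$. Let $E_v$ consist of $R+R_v$ generic vectors in $V_v$, where $R_v=\lfloor Re^{\theta_v/L}\rfloor$. A set of these vectors is a basis exactly when its count vector lies in $LP'+R\one$. So the number of bases with count vector $k$ is $\prod_v\binom{R+R_v}{k_v}$. For $0\le j\le Lm$,
\[
\binom{R+R_v}{R+j}\Big/\binom{R+R_v}{R}=\prod_{i=1}^j\frac{R_v-i+1}{R+i}=\exp\bigl(\theta_vj/L+O(j^2/R)\bigr).
\]
The number of bases is therefore proportional to $\exp(\theta\cdot s+O(m^3/L))$. By Lemma 2,
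\begin{equation}\label{count}
(K-R\one)/L\quad\text{is }O(m^4/L)\text{-close to }\nu_{P',\theta}.
\end{equation}
Now let $L\to\infty$.

Suppose next that $\F=\F_q$. Implied constants may now depend on $P$ and $\theta$. Let $E_v$ consist of $\lceil\lambda e^{\theta_v/L}/|V_v|\rceil$ parallel copies of every vector of $V_v$. Take $\lambda$ so large that $|E_v|=\lambda\exp(\theta_v/L+O(L^{-2}))$. The number of bases with count vector $k$ is
\[
p(k)\prod_v\frac{|E_v|^{k_v}}{k_v!}.
\]
Since $(R+j)!=R!\,R^je^{O(j^2/R)}$ and $\sum k_v$ is fixed, this is proportional to $p(k)\exp(\theta\cdot s+O(1/L))$.

Fix a small $\varepsilon>0$. Let $P'_\varepsilon$ be the part of $P'$ where all inequalities with $\emptyset\ne A\ne[n]$ have slack at least $\varepsilon$. Any two integer points of $LP'_\varepsilon+R\one$ are joined by $O(L)$ steps of the form $e_w-e_v$, staying within a bounded distance of the segment between them. By Lemma 4, $p$ varies by $O(Lq^{-\varepsilon L})$ over these points. Also $4^{-n}\le p\le1$ throughout, and $\nu^L_{P',\theta}(P'_\varepsilon)$ tends to $1$ as $L\to\infty$ and then $\varepsilon\to0$. Hence the total variation distance between the law of $(K-R\one)/L$ and $\nu^L_{P',\theta}$ tends to zero. Lemma 2 finishes this case.

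\medskip
\emph{(c) implies (a).} We use these facts about Lorentzian polynomials from \cite[Theorems 2.10, 2.30, 3.10 and Corollary 3.7]{bh}. They are log-concave on the positive orthant, and they include the basis generating polynomials of matroids. They are closed under partial derivatives, identification of variables, and the linear map $x^k\mapsto x^k/k!$.

Suppose that $(K-b)/L$ converges in law to $y\sim\mu$. Adjoin a coordinate $K_0$ that counts the remaining elements of the basis. Choose $b_0$ so that $\sum_{i=0}^db_i$ is the rank, and put $y_0=-\sum_{i=1}^dy_i$. Take $T>0$ such that $\min_iy_i>-T$ has positive probability and $\min_iy_i=-T$ has probability zero. Let $a_i=\lfloor b_i-TL\rfloor$. Adding coloops to each set shifts $K$ and $b$ equally, so we may assume $a\ge0$.

Let $\pi$ be the law of $(K_0,\dots,K_d)$. By the facts above,
\[
\partial^a\sum_k\pi(k)\frac{x^k}{k!}=\sum_{j\ge0}\pi(a+j)\frac{x^j}{j!}
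\]
is log-concave. Its degree is $M=(d+1)TL+O(1)$. On the simplex it is proportional to the density of the following vector $X$: condition on $K\ge a$, and then draw $X$ from $\Dir_{K-a}$. As $M\to\infty$, the difference $X-(K-a)/M$ tends to zero in probability. So the log-concave vectors $(d+1)TX-T\one$ converge in law to $y$ conditioned on $\min_iy_i\ge-T$. Letting $T\to\infty$ shows that $\mu$ is log-concave. \qed

\bigskip
\noindent\textbf{Proof of Theorem 2:} Replacing $\Lambda$ by a fixed power of $\lceil\Lambda\rceil$, we may assume that it is a large integer. Dilate the polytope of Lemma 1 by $\Lambda^{46}$ to make its data integral, and divide $\theta$ by the same factor. Then \eqref{count} applies with some integer $m$ between $\Lambda$ and $\Lambda^{O(1)}$. Take $L=m^6$. The matroid has at most $4nR\le4m^{19}$ elements. Its first $d$ counts, centered and divided by $\Lambda^{51}L$, are $O(\Lambda^{-2})$-close to the uniform distribution on $Q$. \qed

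\bigskip
\noindent\textbf{Proof of Theorem 3:} Sufficiency is Pr\'ekopa's theorem. Assume that all mixtures \eqref{mix} are log-concave. Note that $f$ is continuous in $s$.

We first show that auxiliary coordinates can be given Lebesgue measure. Let $P\subset\R^n$ be a full base polytope whose first $d\ge1$ coordinates lie in $I$. We claim that
\begin{equation}\label{hidden}
\int_Pe^{\theta\cdot s}\prod_{i=1}^df(s_i,x_i)\,ds
\end{equation}
is log-concave. Fix $x^*\in\Omega$ and a compact interval $J\subset I$ of positive length. Let $g$ be the probability density on $J$ proportional to $f(\cdot,x^*)$, and let $\bar z$ be its mean. Replace each coordinate $s_v$ with $v>d$ by $N$ coordinates $z_{v1},\dots,z_{vN}\in J$, through the substitution
\[
s_v=z_{v1}+\dots+z_{vN}-N\bar z.
\]
For large $N$ the resulting set is a full base polytope. Indeed, it is obtained from a translate of $P$ by adding long segments parallel to the vectors $e_{vj}-e_{v1}$ and intersecting with a box.

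In \eqref{mix} for this polytope, give $z_{vj}$ the coefficient $\theta_v$ and fix its argument at $x^*$. Up to a constant, we get \eqref{hidden} with the extra factor $\prod_{v>d}\sqrt N\,g^{*N}(s_v+N\bar z)$ in the integrand. By the local limit theorem for bounded densities with finite variance \cite{petrov}, this factor converges uniformly on $P$ to a positive constant. The claim follows.

Now apply Theorem 1(b) to the measure on the segment $\{(t,\dots,t):t\in J\}\subset\R^d$ with density proportional to $e^{d\lambda t}$. We may intersect the approximating polytopes with a box that confines their first $d$ coordinates to a compact neighborhood of $J$ in $I$. This does not change the limit. Hence $\int_Je^{d\lambda t}f(t,x)^d\,dt$ is log-concave in $x$. Taking $d$-th roots and letting $d\to\infty$, we find that
\[
f_\lambda(x)=\max_{t\in J}e^{\lambda t}f(t,x)
\]
is log-concave for every $J$ and $\lambda$.

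Let $(s,x)=(1-\eta)(s',x')+\eta(s'',x'')$ with $0<\eta<1$, and choose $J$ containing $s'$ and $s''$. Since $\log f(\cdot,x)$ is concave, there is a $\lambda$ for which the maximum defining $f_\lambda(x)$ is attained at $s$. Then
\[
e^{\lambda s}f(s,x)\ge f_\lambda(x')^{1-\eta}f_\lambda(x'')^\eta\ge e^{\lambda s}f(s',x')^{1-\eta}f(s'',x'')^\eta.
\]
This is joint log-concavity. \qed

\bigskip
The hypothesis on the first argument of $f$ cannot be dropped. If $f(s,x)=g(s)h(x)$ with $h$ log-concave, then \eqref{mix} is log-concave for every positive continuous $g$.

\bigskip
\noindent\textbf{Proof of the Corollary:} Comparing the series $\psi'(y)=\sum_{j\ge0}(y+j)^{-2}$ with integrals gives, for $y\ge1$,
\[
\frac1y+\frac1{2y^2}<\psi'(y)<\frac1{y-1/2}.
\]
So $c(s)>1/2$, and $c(0)=6/\pi^2$. We recall why $c$ is decreasing. The function $u=(\psi')^2+\psi''$ tends to zero at infinity, and
\[
u(y)-u(y+1)=\frac2{y^2}\Bigl(\psi'(y)-\frac1y-\frac1{2y^2}\Bigr)>0.
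\]
Hence $u>0$, and $c'(s)=-u(s+1)/\psi'(s+1)^2<0$.

Let $f(s,x)=x^{s+c}/\Gamma(s+1)$ for $s\ge s_*$ and $x>0$. The Hessian of $\log f$ is
\[
\begin{pmatrix}-\psi'(s+1)&1/x\\ 1/x&-(s+c)/x^2\end{pmatrix},
\]
which is negative semidefinite exactly when $c\ge c(s)$. If $c\ge c(s_*)$, Pr\'ekopa's theorem applies to \eqref{dirmix}.

If $c<c(s_*)$, Theorem 3 gives $P\subset(s_*,\infty)^n$ and $\theta$ for which the function $F$ in \eqref{mix} is not log-concave on the positive orthant. Rescaling each $x_i$, we may take $\theta=0$. To pass to the simplex, adjoin a coordinate $x_0$, and let $\alpha$ be uniform on $\{R\}\times P$. Substitute $x_i=y_i/R$ for $i\ge1$. Since $F$ is homogeneous, \eqref{dirmix} becomes a constant multiple of
\[
\Bigl(1-\frac{y_1+\dots+y_n}{R}\Bigr)^{R+c}F(y).
\]
This tends to $e^{-y_1-\dots-y_n}F(y)$, so it is not log-concave for large $R$. Finally, $\{R\}\times P+\varepsilon[e_0,e_1]$ is a full base polytope, and its uniform distribution tends to $\alpha$ as $\varepsilon\to0$. The failure persists for small $\varepsilon$. \qed

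\bigskip
The dimension produced by this argument is large. We do not know the least $n$ for which a uniform Dirichlet mixture over a base polytope can fail to be log-concave.

\section{Applications}

Theorem 1 limits the negative dependence that matroids can have. Apply it to the uniform distribution on the diagonal of a square, and fix $0<p<1$. We obtain binary matroids and increasing events $\{K_1\ge k_1\}$ and $\{K_2\ge k_2\}$ that depend on disjoint sets of elements. Both events, and also their intersection, have probability tending to $p$. The ratio of the joint probability to the product thus tends to $1/p$. So the bound of \cite{hsw} for single elements does not extend to increasing events with any constant, even for binary matroids.

In economics, a consumer who maximizes a linear payoff over a base polytope treats the goods as substitutes: raising one price does not lower the demand for another good. The continuous logit version of this choice is $\nu_{P,\theta}$, with $\theta$ the vector of values minus prices. The derivative of mean demand with respect to prices is then minus the covariance matrix. For log-concave laws with a non-degenerate limit, weak convergence implies convergence of moments \cite{cule}. By Theorem 1(b), the price effects among $d$ goods can therefore approximate any symmetric negative definite matrix, provided that enough other goods are present. Logit noise can turn substitutes into nearly perfect complements.

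Finally, Theorem 2 connects two sampling problems. Its matroids are explicit, and their bases can be recognized by a network flow computation. Anari et al.\ \cite{alov} show that the bases-exchange walk on any matroid mixes in polynomial time. Running this walk and recording the counts gives an approximately uniform point of $Q$ after a number of steps polynomial in $\Lambda$. Polynomial-time sampling of convex bodies goes back to Dyer, Frieze and Kannan \cite{dfk}, and our exponent is far worse than theirs. The reduction shows that, for the polytopes of Theorem 2, it is a special case of sampling the bases of a matroid.

\end{document}
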